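\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\ep}{{\mathbb E}}
\newcommand{\tep}{\widetilde{\mathbb E}}
\newcommand{\II}{{\mathbb I}}
\newcommand{\err}{{\rm err}}
\newcommand{\KK}{{\mathcal K}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\var}{{\rm Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The price of reliability in two-stage group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study two-stage group testing with a budget of $ck\log(n/k)$ tests, when exactly $k=\lceil n^\theta\rceil$ of $n$ items are defective and $0<\theta<1$. Any constant $c$ above $c_0=(\log 2)^{-2}$ is known to suffice on average. We prove that the worst case is strictly harder: there is an absolute, non-explicit $\delta>0$ such that, for large $n$, every two-stage algorithm with $c\leq c_0+\delta$ fails on some defective set, whatever its pools and decoder. Among algorithms whose first-stage pools have small pairwise overlaps, we also find the exact optimal error exponent for every $c_0<c<e$. It is attained by the conservative algorithm of Aldridge with a near-constant column weight design. Both results come from lower bounds on the upper tail of the number of intruding items.
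\end{abstract}

\section{Introduction to two-stage group testing}

In group testing \cite{dorfman,survey,du} we look for $k$ defective items among $n$ by testing pools, where a pool is positive exactly when it holds a defective. When tests are slow to process, it is attractive to use only two rounds of them. In the conservative two-stage algorithm studied by Aldridge \cite{aldridge}, the first round clears each item that lies in a negative pool, and the second tests the rest one by one. The second round needs $k+G$ tests, where $G$ counts the `intruding' items: non-defectives all of whose pools are positive.

Yu, Daly and Johnson \cite{ydj} observed that a laboratory with a fixed budget needs the tail of $G$, and not just its mean. For Bernoulli designs they approximated $G$ by a negative binomial variable, and used this to estimate the chance of running out of tests. Their work raises the question of how light the tail can be made by a good choice of design. In particular, can it be removed altogether at little extra cost?

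We consider this question for $k=\lceil n^\theta\rceil$ and a budget of $T\sim ck\log(n/k)$ tests. For the expected number of tests, the relevant constant is
\[ c_0=(\log 2)^{-2}\simeq 2.08. \]
M\'ezard and Toninelli \cite{mt} proved the lower bound $c_0$ for zero-error algorithms under an independent prior, and attained it for $\theta>1/2$. Near-constant column weight designs \cite{jas} attain it for all $\theta$.

In the worst case $O(k\log(n/k))$ tests still suffice \cite{debonis}, and the best known constant is $e$, from the random coding bound of D'yachkov \emph{et al.} \cite{dvps14}. The same authors \cite{dvps15} found random coding error exponents for fixed $k$, and showed them to be tight for their ensemble. Less is known in the other direction. Vorobyev \cite{vorobyev}, working with fixed $k$, records the counting bound $c\geq 1/\log 2$ as the only known converse and asks for a better one. In our regime the argument of \cite{mt} adapts to give $c\geq c_0$, and we know of no published bound beyond this.

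We prove two results. Theorem \ref{thm:gap} shows that the worst-case constant is strictly larger than $c_0$, with no assumption on the design. Theorem \ref{thm:exp} finds the optimal failure probability to be $\exp(-(E(c)+o(1))T)$ for $c_0<c<e$, with $E(c)$ explicit, among algorithms whose first-stage pools have small pairwise overlaps. Both converses allow arbitrary second-stage pools and an arbitrary decoder.

The argument of \cite{mt} samples defectives independently, and cannot pass $c_0$. To go further we must find defectives that avoid one another's pools, and so make more tests positive. The difficulty is that such a choice destroys the positive association on which the count of intruding items depends.

Section \ref{sec:notation} fixes notation and proves three lemmas used throughout. Section \ref{sec:main} states the two theorems, Section \ref{sec:impl} draws consequences for particular algorithms, and Section \ref{sec:conc} says what remains open. The longer proofs are in the appendices.

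\section{Notation and definitions}\label{sec:notation}

\subsection{Group testing setup}

Fix $\theta\in(0,1)$, and put $k=\lceil n^\theta\rceil$, $\ell=\log(n/k)$ and $b=\log 2$. Logarithms are natural. The defective set $\KK$ is uniform among sets of $k$ items.

A \emph{two-stage algorithm with budget $T$} tests fixed pools $P_1,P_2,\ldots$, then tests further pools determined by the outcomes, and outputs an estimate of $\KK$. It is deterministic and never uses more than $T$ tests in all. We write $\pr(\err)$ for the probability that its output is wrong. In converse arguments we add empty pools so that the first stage has exactly $T$ pools.

For an item $i$ and a set of items $S$, let
\[ A_i=\{t:i\in P_t\},\qquad U(S)=\bigcup_{i\in S}A_i,\qquad G(S)=|\{i\notin S:A_i\subseteq U(S)\}|. \]
Thus $G=G(\KK)$. The conservative algorithm with $T_1$ first-stage tests succeeds whenever $T_1+k+G\leq T$.

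We call a quantity \emph{negligible} if it is $O((\log n)^{-a})$ for every fixed $a$.

\begin{definition}\label{def:overlap}
A sequence of first stages has \emph{small overlaps} if, after removing $o(T)$ pools, $(k/n)\max_{t\neq t'}|P_t\cap P_{t'}|$ is negligible.
\end{definition}

This holds with high probability for the usual Bernoulli and near-constant column weight designs, whose overlaps are $O(n/k^2+\log n)$. It also holds for every design in which two items share at most one pool. It does not require pool sizes or column weights to be regular.

\subsection{Poisson samples}

Take a finite list of sets of pools, each with a non-negative \emph{intensity}. In a \emph{Poisson sample}, each set occurs an independent Poisson number of times, with mean equal to its intensity. We write $U$ for the union of the sample, and say that the pools in $U$ are \emph{hit}. The \emph{rate} $R_t$ is the total intensity of the sets containing $t$. Sampling an item $i$ means sampling $A_i$, or a specified subset of it. We use the Mecke identity: a sample $\Pi$ with intensity $\rho$ satisfies
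\[ \ep\sum_{x\in\Pi}f(x,\Pi)=\sum_x\rho(x)\,\ep f(x,\Pi+x). \]
Put $p(x)=1-e^{-x}$ and $g(x)=-x\log p(x)$. The function $g$ tends to zero at $0$ and $\infty$, and has the unique maximum $g(b)=b^2$.

The first part of the next lemma is the case of Harris's inequality used in \cite{mt,aldridge}. The second part measures its slack.

\begin{lemma}\label{lem:harris}
For any set of pools $A$, we have $\pr(A\subseteq U)\geq\prod_{t\in A}p(R_t)$. Moreover, let $N$ be the total intensity of the sets that contain at least two pools of $A$ with rates in $[1/2,2]$. Then the right-hand side can be multiplied by $e^{\kappa N}$, where $\kappa>0$ is absolute.
\end{lemma}

\begin{proof}
Intersect every set with $A$. Suppose we partition a set of intensity $x$ and sample its parts independently, each with intensity $x$. This cannot increase $\pr(A\subseteq U)$: given the other sets, either the outcome is already decided, or a probability $p(x)$ is replaced by a positive integer power of $p(x)$. Splitting everything into singletons gives the first claim.

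For the second, split off the pools with rates outside $[1/2,2]$, so that we may assume there are none. Split each remaining set of size at least two into one pair and singletons. The pairs $h$ now have intensities $x_h$ summing to $N$. For $0\leq s\leq1/2$, split further so that $h$ has intensity $sx_h$. Each singleton then has intensity in $[1/4,2]$. Let $D=A\setminus U$ and $\Phi(s)=\pr(D=\emptyset)$. Differentiating, and then resampling the two singletons in $h$, gives
\[ \Phi'(s)=\sum_h x_h\pr(D=h)\geq (e^2-1)^{-2}\sum_h x_h\pr(D=\emptyset,\text{ no sampled pair meets }h). \]
Given $D=\emptyset$, the expected number of copies of a pair $h'$ is $sx_{h'}\pr(D\subseteq h')/\Phi(s)\leq sx_{h'}/p(1/4)^2$. The pairs meeting $h$ have $\sum x_{h'}\leq4$. Hence $(\log\Phi)'\geq N/(2(e^2-1)^2)$ for $s\leq p(1/4)^2/8$, and we integrate.
\end{proof}

The next lemma turns an expectation into a typical value. It is a planting argument, in the spirit of \cite{mnsz}.

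\begin{lemma}\label{lem:plant}
Let $Z(U)=\sum_A\alpha_A\II(A\subseteq U)$, where $\alpha_A\geq0$ and $|A|\leq L$, and let $0<\gamma<1$. With probability at least $1-\gamma$, we can add at most $L$ sets of positive intensity to the sample so that $Z\geq\gamma\,\ep Z$.
\end{lemma}

\begin{proof}
Assume $\ep Z>0$. Choose $A$ with probability proportional to $\alpha_A\pr(A\subseteq U)$, and let $\Pi^*$ be a sample conditioned to cover $A$. Its law has density $Z/\ep Z$, so $Z(\Pi^*)<\gamma\,\ep Z$ with probability at most $\gamma$.

Take the first pool of $A$ not yet known to be hit, and examine the unexamined sets containing it until one is found to be present. Repeating this certifies that $A$ is covered, and finds at most $L$ present sets. The unexamined sets keep their original law. Resampling the examined sets therefore gives an unconditioned sample, which contains all but at most $L$ of the sets in $\Pi^*$. The result follows since $Z$ is increasing.
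\end{proof}

\subsection{Basic properties of intruding items}

A large number of intruding items defeats every second stage, and not only individual testing. This is a variant of the classical quadratic bound for non-adaptive testing (see \cite{du}).

\begin{lemma}\label{lem:mask}
Let $T\geq k$. If $|S|\leq k-4\sqrt T$ and $G(S)\geq4T$, then the algorithm is wrong on some defective set containing $S$.
\end{lemma}

\begin{proof}
Consider the items counted by $G(S)$. Adding any of them to $S$ leaves the first-stage outcomes, and so the second-stage pools, unchanged. Call a second-stage pool \emph{open} if it holds no selected item. While some item lies in more than $\sqrt T$ open pools, select it. This happens at most $\sqrt T$ times. Next, while some open pool holds just one or two remaining items, discard them. This discards at most $2T$ items.

Let $a,a'$ be two remaining items. Each open pool holding one of them holds a third remaining item, which we select. We have now selected at most $3\sqrt T$ items, and they meet every second-stage pool holding $a$ or $a'$. Extend them to a set $J$ of $k-|S|-1$ items counted by $G(S)$, avoiding $a$ and $a'$. Then $S\cup J\cup\{a\}$ and $S\cup J\cup\{a'\}$ give the same outcomes in both stages.
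\end{proof}

\section{Main results}\label{sec:main}

\subsection{Arbitrary designs}

\begin{theorem}\label{thm:gap}
There is an absolute constant $\delta>0$ with the following property. For every $\theta\in(0,1)$ and all sufficiently large $n$, every two-stage algorithm with budget
\[ T\leq\left(\frac{1}{(\log 2)^2}+\delta\right)k\log\frac nk \]
is wrong on at least one defective set of size $k=\lceil n^\theta\rceil$.
\end{theorem}
\begin{proof} See Appendix \ref{app:gap}. \end{proof}

The proof is by contradiction and does not give a value for $\delta$. A design that never fails at $c=c_0+o(1)$ must make Lemma \ref{lem:harris} nearly tight, and must keep doing so when its items are slightly reweighted. We choose half of the defectives at random, and reweight the items to favour those that avoid the pools already hit. Near-tightness forces this reweighting to favour almost all the other pools evenly. The second half of the defectives then creates too many intruding items. To control long-range correlations between pools we use random linear tilts, an idea taken from Eldan's stochastic localisation \cite{eldan}.

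\subsection{The error exponent}

For $\lambda>0$ and $p(\lambda)\leq\pi<\min(\lambda,1)$, define $z\in(0,\lambda]$ and $I(\lambda,\pi)$ by
\begin{equation}\label{eq:I}
\pi=\lambda\,\frac{1-e^{-z}}{z},\qquad
I(\lambda,\pi)=(1-\pi)\log(1-\pi)+(\lambda-\pi)\log\frac z\lambda-\pi z+\lambda .
\end{equation}
This is the large deviation rate for $\lambda T$ random balls to occupy $\pi T$ of $T$ boxes \cite{dupuis}. It vanishes only at $\pi=p(\lambda)$. For $c_0<c<e$ put
\begin{equation}\label{eq:E}
\pi_c(\lambda)=\max\left\{p(\lambda),e^{-1/(c\lambda)}\right\},\qquad E(c)=\max_{\lambda>0}I(\lambda,\pi_c(\lambda)).
\end{equation}
Here $\pi_c(\lambda)<\lambda$ because $c<e$. Only $\lambda$ in the compact set $\{g\geq1/e\}$ can contribute, so $E$ is continuous. It is positive because $c>c_0$.

\begin{theorem}\label{thm:exp}
Let $\theta\in(0,1)$, $c_0<c<e$ and $T=\lfloor ck\ell\rfloor$.
\begin{enumerate}
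\item[(a)] There are first stages with small overlaps for which the conservative algorithm has $\pr(\err)\leq\exp(-(E(c)-o(1))T)$.
\item[(b)] Every sequence of two-stage algorithms whose first stages have small overlaps has $\pr(\err)\geq\exp(-(E(c)+o(1))T)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendices \ref{app:ach} and \ref{app:conv}. \end{proof}

Part (a) is the analogue for growing $k$ of the random coding bound in \cite{dvps15}, and the main content is part (b). There we choose defectives in rounds, as in R\"odl's nibble \cite{rodl}, so that each pool follows the most likely path to an unusually high occupancy. Choosing items that set fresh positions is also familiar from attacks on randomly hashed Bloom filters \cite{gerbet}. In a general design, large parts of a column may be shared by so many items that they cannot be steered. We show that these parts are correspondingly easy to cover, and that this gain pays for the loss.

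\section{Implications for group testing algorithms}\label{sec:impl}

If the conservative algorithm of Theorem \ref{thm:exp}(a) is allowed to overrun its budget, it is always correct and uses at most $T+o(1)$ tests on average. Letting $c\downarrow c_0$ and comparing with Theorem \ref{thm:gap} gives the following.

\begin{corollary}
For every $\theta\in(0,1)$, a two-stage algorithm that is always correct can use $(c_0+o(1))k\ell$ tests on average. For large $n$, every such algorithm uses more than $(c_0+\delta)k\ell$ tests in the worst case.
\end{corollary}

The same lower bound, up to $o(k\ell)$, applies to the number of rows of any matrix for which $G=o(k\ell)$ on all defective sets of size $k$. These are the list-disjunct matrices on which worst-case two-stage algorithms are usually based.

Theorem \ref{thm:exp} also tells us how to spend a fixed budget. The first stage should take all but a vanishing fraction of it, and its pools should hold about $\lambda n/k$ items, with $\lambda$ the maximiser in \eqref{eq:E}. Numerically, for $c=2.2,2.4,2.6$ we find $E(c)\simeq0.0025,0.018,0.051$, attained at $\lambda\simeq0.65,0.57,0.50$. These pools are smaller than those given by the usual choice $\lambda=\log2$, which is tuned to the mean of $G$.

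The Bernoulli design with parameter $1/k$ behaves quite differently. Given $M_0$ negative tests, $G$ is binomial with parameters $n-k$ and $(1-1/k)^{M_0}$ \cite{ydj}, and $M_0\leq(1/e+o(1))T$ with high probability. So for every $c<e$ the conservative algorithm with this design runs out of tests with probability tending to one.

Finally, \cite{ydj} leaves open the effect of removing definite defectives before the second stage. Theorem \ref{thm:exp}(b) shows that, in the sparse regime and with small overlaps, neither this nor any other change to the second stage improves the optimal exponent.

\section{Conclusion}\label{sec:conc}

We have shown that certainty costs a constant factor more than good average performance in two-stage testing, and have found the optimal error exponent when first-stage pools have small overlaps. We have not determined the worst-case constant over all designs, which lies in $(c_0,e]$. Nor have we removed the overlap assumption from Theorem \ref{thm:exp}(b). Doing so would show that this constant is $e$.

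\appendix

\section{Proof of Theorem \ref{thm:gap}}\label{app:gap}

Suppose the theorem is false. For each $j$ take a counterexample with $\delta=1/j$ and with $n$ very large. This gives a sequence of algorithms that are never wrong, with $T=(c_0+o(1))k\ell$, $\ell\to\infty$, $\log n\leq\ell^2$, and $k$ eventually larger than every power of $\ell$. In this appendix $C$ denotes absolute constants. Terms $o(\cdot)$ may depend on other fixed parameters.

Let $S$ consist of $m_0$ fixed items and a Poisson sample of total intensity $m_1$, where $m_0+m_1\leq k-k^{3/4}$. Then $|S|\leq k-4\sqrt T$ with probability at least $1-1/n$, so Lemma \ref{lem:mask} gives
\begin{equation}\label{eq:star}
\frac1n\sum_i\pr(A_i\subseteq U(S))\leq\frac{5T+1}{n}=e^{-(1+o(1))\ell}.
\end{equation}

\subsection{Regularising the design}

Put $\lambda_t=k|P_t|/n$. Apply \eqref{eq:star} to a uniform sample of total intensity $k-k^{3/4}$. Lemma \ref{lem:harris} and Jensen's inequality give $\sum_tg((1-k^{-1/4})\lambda_t)\geq(b^2-o(1))T$. Hence $\lambda_t=b+o(1)$, uniformly outside a set of $o(T)$ pools. Call the pools outside this set \emph{typical}, and let $A_i^*$ be the set of typical pools holding $i$. The average of $|A_i^*|$ is $(1+o(1))\ell/b$.

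For fixed $\epsilon>0$, take a uniform sample of total intensity $\epsilon k$. The average over $i$ of $-\log\pr(A_i\setminus A_i^*\subseteq U)$ is at most $(\epsilon k)^{-1}\sum_{t\text{ atypical}}g(\epsilon\lambda_t)=o(\ell)$. So, under the full uniform sample, all but $o(n)$ items satisfy
\[ \pr(A_i\subseteq U)\geq\exp(-(b+o(1))|A_i^*|-o(\ell)). \]
By \eqref{eq:star}, all but $o(n)$ items have $|A_i^*|\geq(1-o(1))\ell/b$. In view of the average, all but $o(n)$ have $|A_i^*|=(1+o(1))\ell/b$.

Now let $\epsilon\to0$ slowly, with $\epsilon\geq k^{-1/5}$. We obtain an integer $L\sim\ell/b$, a set $\NN$ of $n-o(n)$ items, and sets $B_i\subseteq A_i^*$ of size $L$ for $i\in\NN$, such that the uniform sample of total intensity $\epsilon k$ covers $A_i\setminus B_i$ with probability $e^{-o(L)}$, uniformly in $i$. Put $k'=(1-3\epsilon)k$.

From now on $t$ ranges over typical pools. Let $\mu$ be uniform on $\NN$. For a distribution $\eta$ on $\NN$, write $B$ for the random set $B_i$ with $i\sim\eta$, and define the \emph{loads} and the scaled relative entropy by
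\[ \bar\eta_t=k'\eta(t\in B),\qquad \DD(\eta)=k'D_{KL}(\eta\|\mu). \]
The loads always sum to $k'L=(b+o(1))T$. Since $\bar\mu_t\leq b+o(1)$, we have $\sum_t|\bar\mu_t-b|=o(T)$.

A \emph{background of strength $x$} is a uniform sample from all $n$ items with total intensity $xk'$. Its rates are $xb(1+o(1))$, and treating them as $xb$ changes the lower bounds below only by a factor $e^{o(L)}$. Suppose $U$ is generated by fixed items and a Poisson sample, whose number and total intensity add to at most $k'+k^{3/4}$. Adding an independent uniform sample of total intensity $\epsilon k$ and using \eqref{eq:star} gives $\ep_\mu\pr(B\subseteq U)\leq2^{-L+o(L)}$. By Jensen's inequality,
\begin{equation}\label{eq:H}
k'\,\ep_\eta\log\left(2^L\pr(B\subseteq U)\right)\leq\DD(\eta)+o(T),
\end{equation}
uniformly over $\eta$ and over all such $U$. Here the probability is over $U$ alone.

\subsection{Constraints on every reweighting}

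Let $\psi(x)=\sqrt{1+x^2}-1$. Fix $0<y\leq1/4$. Given $\eta$, let $U_0$ be the union of a Poisson sample of the sets $B_i$ with intensity $y^2k'\eta$.

\begin{lemma}\label{lem:her}
Uniformly over $\eta$, with $B,B'$ drawn independently from $\eta$,
\begin{align}
\sum_t\psi(\bar\eta_t-b)&\leq C\DD(\eta)+o(T),\label{eq:H1}\\
k'^2\,\pr(B,B'\text{ share at least two pools of load}\leq2)&\leq C\DD(\eta)+o(T),\label{eq:H2}\\
k'\,\ep_\eta\log\ep_{U_0}2^{|B\cap U_0|}&\leq\DD(\eta)+Cy^2T+o(T).\label{eq:H3}
\end{align}
\end{lemma}

\begin{proof}
Use a background of strength $3/4$ together with intensity $k'\eta/4$. With $d_t=\bar\eta_t-b$, the rates are $b+d_t/4$, and these lie in $[1/2,2]$ when $\bar\eta_t\leq2$. Let $N_2$ be the left-hand side of \eqref{eq:H2}. Since $\sum_td_t=o(T)$, Lemma \ref{lem:harris} and \eqref{eq:H} give
\[ \sum_t\left[\bar\eta_t\log(2-e^{-d_t/4})-\frac{bd_t}{4}\right]+\frac{\kappa N_2}{4}\leq\DD(\eta)+o(T). \]
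We have $\log(2-e^{-s})\geq s-2s^2$ for $s\geq-b/4$. So the bracket is at least $d_t^2(1/4-\bar\eta_t/8)\geq d_t^2/80$ when $\bar\eta_t\leq1.9$. For larger loads it is at least $(0.23-b/4)\bar\eta_t\geq\bar\eta_t/20$. This proves \eqref{eq:H1} and \eqref{eq:H2}.

For \eqref{eq:H3}, use $U_0$ and a background of strength $1-y^2$. With $q=p((1-y^2)b)\leq1/2$, we have $\pr(B\subseteq U)\geq e^{-o(L)}q^L\,\ep\,2^{|B\cap U_0|}$, and $\log(2q)\geq-Cy^2$.
\end{proof}

\subsection{Balancing}

We consider processes that start at $\eta=\mu$ and move by \emph{steps}. A step replaces $\eta$ by $\eta(1+\xi)$. Here the random function $\xi$ satisfies $|\xi|\leq1/2$ and $\ep_\eta\xi=0$, and has conditional mean zero at each item. The step increases the expectation of $\DD$ by at most its \emph{charge}, the expectation of $k'\ep_\eta\xi^2$.

A pool becomes permanently \emph{frozen} when its load first exceeds $2$. Let $F$ be the set of frozen pools, and $X_t$ the load of $t$ stopped when $t$ freezes. Each $X_t$ is a martingale with values in $[0,3]$.

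Let $w$ be an absolute constant, chosen below. The state $(\eta,F)$ is \emph{balanced} if $k'\var_\eta\langle v,\one_B\rangle\leq w$ for every unit vector $v$ vanishing on $F$. If this fails for some $v$, let $f$ be $\langle v,\one_B\rangle$ minus its mean, and take the step $\xi=\pm\alpha f$, with $\alpha=1/(4\sqrt L)$ and a fresh fair sign. Looking in the direction $v$, the increments of $X$ satisfy
\begin{equation}\label{eq:bal}
\sum_t(\Delta X_t)^2\geq(\alpha k'\var_\eta f)^2\geq w\,k'\ep_\eta\xi^2 .
\end{equation}
The middle term exceeds $\alpha^2w^2$ and $X$ is a bounded martingale, so repeated steps of this kind almost surely reach a balanced state. We call this \emph{balancing}.

\begin{lemma}\label{lem:bal}
Suppose we alternate balancing with a fixed finite number of other steps, whose charges total at most $H$. At the end, each of $\ep\DD(\eta)$, $\ep\sum_t(X_t-b)^2$ and $\ep|F|$ is at most $CH+o(T)$.
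\end{lemma}

\begin{proof}
Let $V=\ep\sum_t(X_t-\bar\mu_t)^2$. Orthogonality of martingale increments and \eqref{eq:bal} give $\ep\DD\leq H+V/w$. On the other hand $X_t\in[0,3]$, $\psi$ is convex, and $X_t$ is a conditional expectation of the final load. So \eqref{eq:H1} gives
\[ V\leq C\,\ep\sum_t\psi(X_t-b)+o(T)\leq C\,\ep\sum_t\psi(\bar\eta_t-b)+o(T)\leq C_1\ep\DD+o(T), \]
where $C_1$ does not depend on $w$. Take $w=2C_1$. The last claim holds because $X_t-b>1$ on $F$.
\end{proof}

We first use balancing to attach a set $Q\subseteq A_i$ to a uniform random item $i$. With probability $1-|\NN|/n$, take $i$ uniform outside $\NN$ and $Q=\emptyset$. Otherwise balance $\mu$, draw $i$ from the resulting $\eta$, and put $Q=B_i\setminus F$. The item is uniform because $\ep\eta=\mu$.

Let $\beta_t=k'\pr(t\in Q)$. Then $\beta_t\leq\bar\mu_t\leq1$ and $\beta_t\geq(|\NN|/n)(\bar\mu_t-3\pr(t\in F))$. Lemma \ref{lem:bal} with $H=0$ gives $\sum_t|\beta_t-b|=o(T)$. Given the balanced state, $\one_Q$ has covariance at most $w/k'$ times the identity, and its mean has entries at most $2/k'$. So any fixed non-negative matrix $\Lambda$ with row sums at most $2L$ satisfies
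\begin{equation}\label{eq:source}
\ep\|\Lambda\one_Q\|_2^2\leq\frac w{k'}\sum_{t,t'}\Lambda_{tt'}^2+T\left(\frac{4L}{k'}\right)^2 .
\end{equation}

\subsection{Steering}

Let $(i_j,Q_j)_{j\geq1}$ be independent copies of $(i,Q)$, and let $h=\lfloor k'/3\rfloor$. This sequence does not depend on $y$.

\begin{lemma}\label{lem:steer}
For each fixed $0<y\leq1/4$ there are a distribution $\rho$ on $\NN$ and numbers $e_t,d_t\geq0$, all determined by this sequence, such that
\[ \bar\rho_t\geq b+\tfrac14b^2y-e_t-d_t\qquad\text{for }t\notin Q_1\cup\dots\cup Q_h, \]
and, for large $n$, $\ep\sum_te_t^2\leq Cy^{8/3}T$ and $\ep\sum_td_t\leq Cy^2T$.
\end{lemma}

\begin{proof}
Start a new process from $\mu$. For $j=1,\dots,h$, first balance, using signs independent of the sequence. Then put $f(i)=\II(B_i\text{ meets }Q_j\setminus F)$ and $f_0=f-\ep_\eta f$, and take the step
\[ \xi=-y(f_0-\ep_{Q_j}f_0). \]
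Centring reduces second moments and $\ep_{Q_j}f\leq L/k'$, so the charges total at most $hy^2L\leq y^2T$. Lemma \ref{lem:bal} therefore applies with $H=y^2T$, at the end and just before each of these steps.

\emph{Pairs of pools.} In the balanced state before step $j$, put $\Lambda_{tt'}=k'\eta(t,t'\in B)$ for distinct $t,t'\notin F$, and $\Lambda_{tt'}=0$ otherwise. We claim that
\begin{equation}\label{eq:pairs}
\ep\sum_{t,t'}\Lambda_{tt'}^2\leq Cy^{2/3}T .
\end{equation}
The sum equals $k'\ep_\eta\langle\one_B,\Lambda\one_B\rangle$. Given $\eta$ and $B$, let $M=B\cap U_0$, where the law of $U_0$ is tilted by $2^{|M|/2}$. By convexity of the cumulant generating function, the tilted mean satisfies $\tep|M|\leq(2/b)\log\ep_{U_0}2^{|B\cap U_0|}$. Averaging over everything and using \eqref{eq:H3} gives $\ep|M|\leq Cy^2L$.

Draw $B'$ from $\eta$ and let $K=|(B'\cap B)\setminus M|$. By the Mecke identity, the expected number of pools of $B$ hit exactly once by the tilted sample is $y^2k'\ep[K2^{K/2}]$. This is at most $\ep|M|$, so $k'\ep K^3\leq CL$.

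Since the state is balanced, $\langle\one_M,\Lambda\one_B\rangle\leq w\sqrt{|M|L}+4L^2/k'$. Also, for any $r>0$,
\[ \langle\one_{B\setminus M},\Lambda\one_{B\setminus M}\rangle\leq k'\,\ep_{B'}\left[r^2\,\II(|(B\cap B')\setminus F|\geq2)+K^3/r\right]. \]
Now $\langle\one_B,\Lambda\one_B\rangle$ is at most twice the first of these quantities plus the second. With \eqref{eq:H2}, the left-hand side of \eqref{eq:pairs} is therefore at most $C(y+r^2y^2+1/r)T$. Taking $r=y^{-2/3}$ proves the claim.

\emph{The loads.} Step $j$ changes $X_t$ by $-y(a_t-\ep_{Q_j}a_t)$, where $a_t=0$ for $t\in F$ and
\[ a_t=k'\eta(t\in B,\ f=1)-\bar\eta_t\,\ep_\eta f\qquad\text{for }t\notin F. \]
The first term is $X_t$ if $t\in Q_j$, and is at most $(\Lambda\one_{Q_j})_t$ otherwise. The second is at most $4L/k'$. For all $t$, including frozen ones, it follows that
\[ |a_t-b\,\II(t\in Q_j)|\leq|X_t-b|\,\II(t\in Q_j)+(\Lambda\one_{Q_j})_t+4L/k'. \]
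Square, take expectations, and sum over $t$ and $j$. By Lemma \ref{lem:bal}, \eqref{eq:source} and \eqref{eq:pairs}, the total is at most $Cy^{2/3}T$. So at the end
\[ X_t=\bar\mu_t-yb\sum_{j\leq h}\left(\II(t\in Q_j)-\frac{\beta_t}{k'}\right)+X_t'+X_t'', \]
where $X_t'$ is a martingale with $\ep\sum_t(X_t')^2\leq Cy^{8/3}T$, and $X_t''$ is the sum of the balancing increments.

Let $\ep^*$ denote expectation given the whole sequence $(i_j,Q_j)$, and put $\rho=\ep^*\eta$. Each balancing phase is still a bounded martingale under this conditioning, so $\ep^*X_t''=0$. The final load is at least $X_t-3\,\II(t\in F)$, and $h/k'\geq1/4$. The lemma follows with
\[ e_t=|\ep^*X_t'|+|\bar\mu_t-b|+|\beta_t-b|,\qquad d_t=3\,\ep^*\II(t\in F).\qedhere \]
\end{proof}

\subsection{The contradiction}

Let $N$ be an independent Poisson variable with mean $k'/2$. Then $i_1,\dots,i_N$ is a background of strength $1/2$, and $h\leq N\leq k'/2+k^{2/3}$ with high probability. Put $q=p(b/2)$, so that $q+(1-q)q=1/2$ and $2q(1-q)>0.4$. For a set of items $S$ and small $s\geq0$, let
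\[ Z_S(s)=\ep_\mu(qe^s)^{|B\setminus U(S)|}. \]
By convexity $q+(1-q)qe^s\geq e^{0.4s}/2$. By Lemmas \ref{lem:harris} and \ref{lem:plant}, with high probability we can add at most $L$ items to $i_1,\dots,i_N$ to form a set $S$ with
\[ Z_S(s)\geq2^{-L}e^{0.4sL-o(L)}. \]
In the other direction, adding a further background of strength $1/2$ shows that $Z_S(0)\leq2^{-L+o(L)}$. Let $s\to0$ so slowly that both error terms are $o(sL)$.

Let $\nu$ be proportional to $\mu\cdot(qe^s)^{|B\setminus U(S)|}$, and put $x_t=\bar\nu_t\,\II(t\notin U(S))$. Convexity of $\log Z_S$ gives $\ep_\nu|B\setminus U(S)|\geq(0.4-o(1))L$, so
\begin{equation}\label{eq:mass}
T/4\leq\sum_tx_t\leq T .
\end{equation}
Also $\sum_tx_t\log q-\DD(\nu)=k'\log Z_S(s)-s\sum_tx_t\geq-bk'L-o(T)$. Apply \eqref{eq:H} to $\nu$, using the fixed set $S$, a background of strength $(1-a)/2$, and intensity $ak'\rho/2$. For every distribution $\rho$ and every $0<a\leq1/2$, this gives
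\begin{equation}\label{eq:final}
\sum_tx_t\log\frac{p(((1-a)b+a\bar\rho_t)/2)}{p(b/2)}\leq o(T).
\end{equation}
On the exceptional event of probability $o(1)$, set $x=0$. Note that $x$ does not depend on $y$.

Fix a large integer $J$. First take $\rho=\nu$ and $a=2^{-J}$. The logarithm in \eqref{eq:final} is at least $\min(1,ax_t)/C-Ca$, so for large $n$
\begin{equation}\label{eq:L2}
\sum_tx_t\min(x_t,2^J)\leq CT .
\end{equation}
Writing $m(R)=T^{-1}\ep\sum_tx_t\II(x_t>R)$, we deduce that $\sum_{j=1}^J2^jm(2^j)\leq C$. Passing to a subsequence, there is a fixed $R\in\{2,4,\dots,2^J\}$ with $m(R)\leq C/(JR)$.

Now take $y=1/(R\sqrt J)$, $a=1/2$, and $\rho$ from Lemma \ref{lem:steer}. If $x_t>0$ then $t$ lies in none of $Q_1,\dots,Q_h$, so the logarithm in \eqref{eq:final} is at least $y/C-C\min(1,e_t+d_t)$. Take expectations and treat $x_t>R$ and $x_t\leq R$ separately. By \eqref{eq:mass}, \eqref{eq:L2} and the Cauchy--Schwarz inequality,
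\[ y\leq\frac CT\,\ep\sum_tx_t\min(1,e_t+d_t)+o(1)\leq C\left(m(R)+y^{4/3}+Ry^2\right)+o(1). \]
Dividing by $y$ and letting $n\to\infty$ gives $1\leq CJ^{-1/6}$, which is false for large $J$. \qed

\section{Proof of Theorem \ref{thm:exp}(a)}\label{app:ach}

Fix $c'\in(c_0,c)$ and $\epsilon>0$ with $(1-\epsilon)c>c'$. Let $\lambda$ attain $E(c')$, and put $\pi=e^{-1/(c'\lambda)}$. Use $T_1=\lfloor(1-\epsilon)T\rfloor$ pools, and place each item in $L=\lfloor\lambda T_1/k\rfloor$ of them, chosen uniformly with replacement. Each overlap is binomial with mean $O(n/k^2)$, so with high probability all overlaps are $O(n/k^2+\log n)$.

Let $V=|U(\KK)|$ and $N=kL$. For $x\geq1$, the number $T_1^N\,\ep x^V/N!$ is the coefficient of $s^N$ in $(1+x(e^s-1))^{T_1}$. Hence, with $z$ as in \eqref{eq:I},
\[ \pr(V>\pi T_1)\leq x^{-\pi T_1}\frac{N!}{(zT_1)^N}(1+x(e^z-1))^{T_1}. \]
The choice $x=\pi/((1-\pi)(e^z-1))\geq1$ makes this $\exp(-(E(c')+o(1))T_1)$.

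Given $V\leq\pi T_1$, the variable $G$ is dominated by a binomial with mean $n\pi^L\leq kn^{-\gamma}$, for some constant $\gamma>0$. It therefore exceeds $T-T_1-k\geq\epsilon T/2$ with probability $\exp(-\Omega(T\log n))$. By Markov's inequality, some fixed design has small overlaps and at most twice the average failure probability. Now let $c'\uparrow c$ and $\epsilon\downarrow0$. \qed

\medskip
When $c>e$, we can take $c'=e$ and $\lambda=\pi=1/e$, so that $V\leq\pi T_1$ always. The failure probability is then below $1/\binom nk$, and so is zero. This recovers the constant of \cite{dvps14} in our regime.

\section{Proof of Theorem \ref{thm:exp}(b)}\label{app:conv}

\subsection{A single pool}

For $\lambda,\pi,z$ as in \eqref{eq:I}, put $r=-\log\pi$, $y=1-z/\lambda$ and $u(s)=\lambda(1-e^{-zs})/z$. Then $u'=\lambda-zu$ and $u(1)=\pi$. Write $D_{KL}(\cdot\|\cdot)$ for the divergence between Bernoulli laws.

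\begin{lemma}\label{lem:pool}
We have $I(\lambda,\pi)=\lambda\int_0^1D_{KL}((1-y)u\|u)\,ds$. If $y=0$ or $\lambda r\geq1/e$, then
\[ \lambda y\leq r\qquad\text{and}\qquad\frac{y^2u(s)}{1-u(s)}\leq0.98\,rs\quad(0\leq s\leq1). \]
\end{lemma}

\begin{proof}
The integrand, multiplied by $\lambda$, is $zu\log(z/\lambda)+u'\log(u'/\lambda)-u'\log(1-u)$. These terms integrate to $(\lambda-\pi)\log(z/\lambda)$, $\lambda-\pi-\pi z$ and $(1-\pi)\log(1-\pi)+\pi$, which gives the identity.

Assume $\lambda\geq1/(er)$, and put $H=(e^r-1)/r\geq e^{r/2}$. Since $\pi/\lambda\geq e^{-z/2}$, we have $1-y=(1-e^{-z})/\pi\geq1/\pi-\pi/\lambda^2$. That is, $y\leq e^{-r}/\lambda^2-rH$, and so
\[ \lambda y\leq re^{1-r}-H/e,\qquad y\leq r(re^{2-r}-H). \]
Now $r+H/e\geq2(re^{r/2-1})^{1/2}\geq re^{1-r}$, because $re^{3-5r/2}\leq2e^2/5<4$. This gives $\lambda y\leq r$. Next,
\[ re^{2-r}\leq(8e/11)e^{3r/8}\leq0.989(H+\sqrt H), \]
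so $y\leq0.989\,r\sqrt H$, which is the second inequality at $s=1$. It extends to all $s$ because $u/(1-u)$ is convex, its second derivative having the sign of $2u'-z(1-u)\geq0$.
\end{proof}

\subsection{Preparing the design}

Fix $c'\in(c,e)$, then a small $\epsilon>0$ with $c<(1-6\epsilon)c'$, and then a large integer $m$. Implied constants may depend on these choices. Put $\varrho=(1-6\epsilon)k/n$. Choose constants $0<\lambda_-<\lambda_+$ such that $g(\epsilon x)/\epsilon\leq1/c'$ outside $[\lambda_-,\lambda_+]$.

Call a pool \emph{large} if $\varrho|P_t|>\lambda_+$. Let $\NN$ be the set of items lying in at most $\ell^2$ pools that are not large. By Markov's inequality $|\NN|=n-O(n/\ell)$. Put $\lambda_t=\varrho|P_t\cap\NN|$. Call a pool \emph{regular} if it is not large, has $\lambda_t\geq\lambda_-$, and was not removed in Definition \ref{def:overlap}. For $i\in\NN$ let $B_i$ be the set of regular pools holding $i$, so that $|B_i|\leq\ell^2$.

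Let $U_1$ come from a Poisson sample of all items, each with intensity $\epsilon\varrho$. By Lemma \ref{lem:harris} and the choice of $\lambda_\pm$,
\begin{equation}\label{eq:irr}
-\varrho\sum_{i\in\NN}\log\pr(A_i\setminus B_i\subseteq U_1)\leq-\sum_{t\text{ irregular}}\lambda_t\log p(\epsilon\varrho|P_t|)\leq\frac{\#\{t\text{ irregular}\}}{c'}+o(T).
\end{equation}
From now on $t$ is regular. Define $z_t,y_t,r_t,u_t$ from $\lambda_t$ and $\pi_t=\pi_{c'}(\lambda_t)$. Then $\lambda_tr_t\leq1/c'$, with equality unless $y_t=0$, so Lemma \ref{lem:pool} applies. Also $\pi_t$ is bounded away from $0$ and $1$.

\subsection{The parts of the columns that can be steered}

Let $U_0$ be the union of an independent Poisson sample of the sets $B_i$, each with intensity $\epsilon\varrho$. Put
\[ \Theta_i(s)=\ep\exp\Big(s\sum_{t\in B_i\cap U_0}r_t\Big). \]
For $j=0,\dots,m-1$, let $\tep_{i,j}$ denote expectation under the law tilted by this exponential at $s=j/m$. Under that law we call $C=B_i\setminus U_0$ the \emph{core} of $i$. A \emph{marked item} is a pair $x=(i,C)$, and $\Lambda_j(x)$ is $\varrho$ times the probability that $i$ has core $C$.

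Let $\beta_{t,j}\leq\lambda_t$ be the $\Lambda_j$-mass of the marked items with $t\in B_i\setminus C$, and let $\beta_t$ be its average over $j$. Since $\log\Theta_i$ is convex and vanishes at zero,
\begin{equation}\label{eq:gain}
\varrho\sum_i\log\Theta_i(1)\geq\frac{\varrho}{m}\sum_{i,j}(\log\Theta_i)'(j/m)=\sum_tr_t\beta_t .
\end{equation}

Only cores will be steered, so each pool follows a slower path than $u_t$. Dropping the index $t$, define $v$ by $v(0)=0$ and
\[ v'=\lambda-zv-\beta_jyv\qquad\text{on }[j/m,(j+1)/m]. \]
Then $v\leq u$ and $(\log(v/u))'\geq-\beta_jy$. Since $\lambda y\leq r$,
\begin{equation}\label{eq:loss}
\lambda_t\log v_t(1)\geq-\lambda_tr_t-r_t\beta_t .
\end{equation}
Thus the gain in \eqref{eq:gain} covers the loss in \eqref{eq:loss}. To use this, put
\[ Z_0=\sum_{i\in\NN'}\ \prod_{t\in B_i\setminus U_0}v_t(1),\qquad \NN'=\{i\in\NN:A_i\setminus B_i\subseteq U_1\}. \]
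As $v_t(1)\leq e^{-r_t}$, the product has mean at least $\Theta_i(1)\prod_{t\in B_i}v_t(1)$. By \eqref{eq:irr}--\eqref{eq:loss} and Jensen's inequality,
\[ \ep Z_0\geq|\NN|\exp\left(-\frac{T/c'+o(T)}{\varrho|\NN|}\right)\geq2kn^{\gamma} \]
for some constant $\gamma>0$. The two samples contain more than $3\epsilon k$ items with probability $e^{-\Omega(k)}$. We may therefore fix an outcome $S_0$ of them with $|S_0|\leq3\epsilon k$ and $Z_0\geq kn^\gamma$.

We also need to bound the overlaps of cores. Write $v_{t,j}=v_t(j/m)$ and $\chi_{t,j}=1+y_t^2v_{t,j}/(1-v_{t,j})$. By Lemma \ref{lem:pool}, $\chi_{t,j}^{1.02}\leq e^{r_tj/m}$. Let $N$ count the points of the sample defining $U_0$ whose sets meet $B_i$. The tilted density is $e^{O(\ell^2)}$, so $\tep_{i,j}N\leq\log\tep_{i,j}e^N=O(\ell^2)$. Applying the Mecke identity to $\tep_{i,j}N$ gives
\begin{equation}\label{eq:ov1}
\varrho\sum_{i':B_{i'}\cap B_i\neq\emptyset}\tep_{i,j}\prod_{t\in C\cap B_{i'}}\chi_{t,j}^{1.02}=O(\ell^2).
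\end{equation}
By the overlap assumption, $\varrho\,\#\{i':|B_i\cap B_{i'}|\geq2\}$ is negligible. H\"older's inequality now gives a negligible $\xi>0$ such that, for all $i$ and $j$,
\begin{equation}\label{eq:ov2}
\varrho\sum_{i':|B_{i'}\cap B_i|\geq2}\tep_{i,j}\prod_{t\in C\cap B_{i'}}\chi_{t,j}\leq\xi .
\end{equation}

\subsection{The steered sample}

We run rounds $j=0,\dots,m-1$, keeping an indicator $Y_t$ for each regular pool, initially zero. In round $j$ put
\[ w_t(1)=1-y_t,\qquad w_t(0)=1+\frac{y_tv_{t,j}}{1-v_{t,j}},\qquad W_x=\prod_{t\in C}w_t(Y_t). \]
Under a Bernoulli$(v_{t,j})$ law, $w_t$ has mean $1$ and second moment $\chi_{t,j}$. Draw a Poisson sample of marked items with intensity $\rho_j(x)=(1+\epsilon)\Lambda_j(x)W_x/m$. Let $R_t$ be the total intensity of marked items with $t\in B_i$, and $R_{tt'}$ that of marked items with $t,t'\in B_i$. The rate we want at $t$ is
\[ \gamma_{t,j}=\log\frac{1-v_{t,j}}{1-v_{t,j+1}}\leq\frac{1+\epsilon/2}{m}\Big((\lambda_t-\beta_{t,j})w_t(0)+\beta_{t,j}\Big). \]
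The inequality holds for large $m$ because $v'/(1-v)=\lambda+(\lambda-\beta_j)yv/(1-v)$.

Call a pool with $Y_t=0$ \emph{bad} in this round if $R_t<\gamma_{t,j}$, or if $R_{tt'}>\xi^{1/4}$ for some $t'\neq t$. If it is not bad, each sampled item in it is \emph{counted} for it independently with probability $\gamma_{t,j}/R_t$, and we set $Y_t=1$ if any is counted. If it is bad, we set $Y_t=1$ independently with probability $p(\gamma_{t,j})$.

Given the past, the pools switched on are thus the union of a Poisson sample of sets of size at most $\ell^2$. Its rate is exactly $\gamma_{t,j}$ at every pool with $Y_t=0$, and the sets containing any given pair have total intensity at most $\xi^{1/4}$. By the Bonferroni inequalities, for $|D|\leq2\ell^2$ the probability that $Y$ vanishes on $D$ at the start of round $j$ is $\prod_{t\in D}(1-v_{t,j})$, up to a negligible relative error. Non-negative non-increasing functions $f_t$ of $Y_t$ are positive combinations of $1$ and $\II(Y_t=0)$. So for such functions
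\begin{equation}\label{eq:prod}
\ep\prod_{t\in D}f_t(Y_t)=(1+\text{negligible})\prod_{t\in D}\big((1-v_{t,j})f_t(0)+v_{t,j}f_t(1)\big).
\end{equation}

Let $S_1$ be the set of items sampled in all rounds. We need four facts.

\begin{enumerate}
\item \textbf{Few pools are bad.} Evaluate $R_t$ with $Y_t$ set to zero. By \eqref{eq:prod}, its mean exceeds $\gamma_{t,j}$ by a positive constant. In its variance, pairs of items sharing only $t$ make a negligible contribution by \eqref{eq:prod}, and the other pairs contribute $O(\xi)$ by \eqref{eq:ov2}. Likewise $\sum_{t'\neq t}\ep R_{tt'}^2=O(\ell^2\xi)$. So each pool is bad with negligible probability, and with high probability $o(k)$ pools are ever bad.

\item \textbf{The sample has the right size.} By \eqref{eq:prod} and \eqref{eq:ov1}, the total intensity of a round has mean $(1+o(1))(1+\epsilon)\varrho n/m$ and variance $o(k^2)$. If $\rho_j(i)$ is the total intensity of item $i$, then \eqref{eq:ov2} gives $\ep\sum_i\rho_j(i)^2=O(k(\xi+\varrho))=o(k)$. This bounds the expected number of repeats within a round. By the Cauchy--Schwarz inequality, the expected intensity on items sampled in earlier rounds is also $o(k)$. So $|S_1|=(1+o(1))(1+\epsilon)(1-6\epsilon)k$ with high probability.

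\item \textbf{Many items intrude.} Put $q_{t,j}=p(\gamma_{t,j}+\dots+\gamma_{t,m-1})$, so that $q_{t,0}=v_t(1)$ and $q_{t,m}=0$. Starting from $H_0=U_0$, we build increasing sets $H_j$ containing all pools switched on before round $j$, and put
\[ Z_j=\sum_{i\in\NN'}\ \prod_{t\in B_i\setminus H_j}q_{t,j}. \]
If we added only the pools switched on in round $j$, then Lemma \ref{lem:harris} would give $Z_{j+1}$ conditional mean at least $Z_j$. By Lemma \ref{lem:plant}, with probability at least $1-1/\ell$ we can add at most $\ell^4$ further pools to obtain $Z_{j+1}\geq Z_j/\ell$. These additions do not affect the sampling. So with high probability at least $kn^\gamma\ell^{-m}\geq5T$ items $i\in\NN'$ have $B_i\subseteq H_m$.

\item \textbf{The steering is affordable.} Let $\Gamma$ be the sum of $\max(0,\log W_x)$ over all sampled points. By \eqref{eq:prod}, up to a negligible error,
\[ \ep\,W_x\log W_x=\sum_{t\in C}D_{KL}((1-y_t)v_{t,j}\|v_{t,j}). \]
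The divergence $D_{KL}((1-y)v\|v)$ increases with $v$, and $v_{t,j}\leq u_t(s)$ for $s\geq j/m$. Since $W\max(0,\log W)\leq W\log W+1$, Lemma \ref{lem:pool} gives
\[ \ep\Gamma\leq(1+\epsilon)\sum_tI(\lambda_t,\pi_t)+O(k)\leq(1+\epsilon)E(c')T+O(k). \]
So $\Gamma\leq(1+3\epsilon)E(c')T$ with probability at least $\epsilon$.
\end{enumerate}

\subsection{Counting the failures}

All four events occur together with probability at least $\epsilon/2$. When they do, every pool of $H_m$ is hit by $S_0\cup S_1$, apart from $o(k)$ bad or added pools. Take one item from each of those. We obtain a set $S\supseteq S_1$ with $|S|\leq(1-\epsilon)k$ and $G(S)\geq4T$. By Lemma \ref{lem:mask}, $S_1$ belongs to the family $\mathcal G$ of sets of size at least $(1-6\epsilon)k$ that lie inside a defective set on which the algorithm is wrong.

Compare our process with the one that samples with intensity $(1+\epsilon)\Lambda_j/m$, all other rules being unchanged. The likelihood ratio of a history is at most $e^{\Gamma+k}$. In the comparison process, items enter $S_1$ independently, each with probability at most $k/n$. Hence
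\[ \epsilon/2\leq\exp\big((1+3\epsilon)E(c')T+k\big)\,|\mathcal G|\,(k/n)^{(1-6\epsilon)k}. \]
A defective set contains at most $2^k$ members of $\mathcal G$, and $\binom nk\leq(en/k)^k$. Therefore
\[ \pr(\err)\geq\exp\big(-(1+3\epsilon)E(c')T-6\epsilon k\ell-O(k)\big). \]
Letting $\epsilon\downarrow0$ and then $c'\downarrow c$ completes the proof. \qed

\end{document}
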